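# Kronecker Product Constraints Attain the Optimal Approximation Exponent for Quadratic Optimization over Spectrahedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a nonconvex quadratic function subject to a linear matrix inequality $G(x)\succeq0$ of order $m$ that is strictly feasible and has a bounded feasible set. We show that the semidefinite relaxation obtained by linearizing $G(x)\otimes G(x)\succeq0$ has approximation ratio at most $1+8m\ln(2m)$, measured relative to the range of the objective. A deterministic rounding procedure returns a feasible point with the same ratio. The classical ellipsoidal guarantee is of order $m^2$. Our bound for the relaxation is tight up to the logarithm, while replacing the Kronecker product constraint by all possible RLT constraints can give a ratio $\Omega(m^{3/2})$. Finally, we prove that for every fixed $\epsilon>0$ it is NP-hard to achieve the ratio $m^{1-\epsilon}$, even for a concave objective. Unless P = NP, no polynomial-time method has a better worst-case exponent than the Kronecker product relaxation.

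**Keywords:** semidefinite programming, nonconvex quadratic programming, Kronecker product, approximation algorithm, hardness of approximation.

**Mathematics Subject Classification:** 90C20, 90C22, 90C26, 68Q17.

## 1 Introduction

Let $G(x)=G_0+\sum_{i=1}^n x_iG_i$, where the $G_i$ are symmetric $m\times m$ matrices. The set $\mathcal F=\{x\in\mathbb R^n: G(x)\succeq0\}$ is a *spectrahedron*. We assume throughout that $\mathcal F$ is bounded and that $G(x)\succ0$ for some $x$. The spectral, Frobenius and trace norms are denoted $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $A\bullet B=\operatorname{tr}(A^TB)$.

Our subject is the problem

$$\mathrm{QP}:\qquad \min\ f(x)=x^TQx+c^Tx\quad\text{s.t.}\quad G(x)\succeq0,$$

where $Q$ is an arbitrary symmetric matrix. Anstreicher [2] observed that $G(x)\otimes G(x)\succeq0$ on $\mathcal F$, so that substituting $X_{ij}$ for $x_ix_j$ gives a valid constraint $K(x,X)\succeq0$. Explicitly,

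$$K(x,X)=G(x)\otimes G(x)+\sum_{i,j=1}^n(X-xx^T)_{ij}\,G_i\otimes G_j,\tag{1}$$

which is affine in $(x,X)$. The resulting relaxation is

$$\mathrm{QP}_{\rm KRON}:\qquad \min\ Q\bullet X+c^Tx\quad\text{s.t.}\quad G(x)\succeq0,\quad X\succeq xx^T,\quad K(x,X)\succeq0 .$$

**Example 1.** If $G(x)$ is diagonal, then $\mathcal F$ is a polytope. In this case $\mathrm{QP}_{\rm KRON}$ combines the Shor relaxation with the constraints of the Reformulation-Linearization Technique (RLT) [15].

**Example 2.** If $G(x)$ is block diagonal, then $K(x,X)\succeq0$ consists of one constraint for each pair of blocks, including each block paired with itself. Two blocks that represent second-order cone constraints produce the KSOC constraint of [2].

**Example 3.** Suppose that $\operatorname{tr}G(x)=1$ for all $x$, and let $f(x)=-\|G(x)\|_F^2$, up to a constant. Then QP decides whether $G(x)\succeq0$ has a solution of rank one.

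Let $f_{\min}<f_{\max}$ be the extreme values of $f$ on $\mathcal F$. As is customary [3, 18], we measure approximation relative to the range of $f$. The *ratio* of a lower bound $v\le f_{\min}$ and the *ratio* of a point $\hat x\in\mathcal F$ are, respectively,

$$\frac{f_{\max}-v}{f_{\max}-f_{\min}}\qquad\text{and}\qquad\frac{f_{\max}-f_{\min}}{f_{\max}-f(\hat x)} .$$

When $f_{\max}=0$ these are the ordinary multiplicative ratios for maximizing $-f$.

Kronecker product constraints have been evaluated computationally and compared with other constraints [2, 6], but we know of no worst-case guarantee for them on general spectrahedra. We prove three results.

**Theorem 1.** *The value of $\mathrm{QP}_{\rm KRON}$ has ratio at most $1+8m\ln(2m)$. An optimal solution of $\mathrm{QP}_{\rm KRON}$ can be rounded deterministically to a point of $\mathcal F$ whose ratio satisfies the same bound.*

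Let $\mathrm{QP}_{\rm RLT}$ be the relaxation in which $K(x,X)\succeq0$ is replaced by the RLT constraints from all pairs of linear inequalities that are valid for $\mathcal F$.

**Theorem 2.** *There is a constant $\gamma>0$ such that, for every sufficiently large $m$, there is an instance with concave objective on which $\mathrm{QP}_{\rm KRON}$ has ratio at least $\gamma m$ and $\mathrm{QP}_{\rm RLT}$ has ratio at least $\gamma m^{3/2}$.*

**Theorem 3.** *Fix $0<\epsilon<1$. Given a rational instance of QP and a number $\beta>0$, it is NP-hard to distinguish between*

$$f_{\min}\le-\beta\qquad\text{and}\qquad f_{\min}>-\beta/m^{1-\epsilon}.$$

*This holds even if $f$ is a separable concave quadratic form, $f_{\max}=0$, $\mathcal F\subset[-1,1]^n$, and a strictly feasible rational point is supplied.*

By Theorem 3, unless P = NP no polynomial-time algorithm computes either a lower bound or a feasible point with ratio $m^{1-\epsilon}$. The exponent in Theorem 1 is therefore optimal among all efficient methods. We do not know whether the logarithm in Theorem 1 is needed. The three theorems are proved in Sections 2, 3 and 4.

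## 2 Rounding Kronecker product relaxations

The classical approach to approximating QP minimizes $f$ over an inscribed ellipsoid. Vavasis [18] and Ye [21] obtained ratios that are quadratic in the size of a polytope, and Fu, Luo and Ye [9] obtained a ratio that is quadratic in the number of ellipsoidal constraints. See [22] for a recent sharp analysis of the latter case. For a spectrahedron, the inner and outer Dikin ellipsoids at the analytic center differ by a factor of at most $m$ [5], so this approach gives the ratio $O(m^2)$.

Logarithmic ratios are known for sets described by centered constraints, such as intersections of concentric ellipsoids [14] and bounds on the norm of a linear matrix function [13, 16]. Those results do not apply to a general $G(\cdot)$, but we borrow their technique of rounding with signs. We need the following form of the matrix Khintchine inequality.

**Proposition 1** ([17]). *Let $B_1,\dots,B_n$ be symmetric $m\times m$ matrices with $\sum_kB_k^2\preceq\sigma^2I$, $\sigma>0$. Then there are signs $\varepsilon_k\in\{-1,1\}$ with $\|\sum_k\varepsilon_kB_k\|^2\le2\sigma^2\ln(2m)$.*

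The signs can be chosen one at a time. Let $\theta=\sqrt{2\ln(2m)}/\sigma$ and

$$\Psi_j=\sum_{\pm}\operatorname{tr}\exp\Big(\pm\theta\sum_{k\le j}\varepsilon_kB_k+\frac{\theta^2}{2}\sum_{k>j}B_k^2\Big).$$

For symmetric $H,B$ and a random sign $\varepsilon$, it is shown in [17] that $\mathbb E\operatorname{tr}\exp(H+\varepsilon B)\le\operatorname{tr}\exp(H+B^2/2)$. One of the two choices of $\varepsilon_j$ therefore gives $\Psi_j\le\Psi_{j-1}$. The bound follows from $\Psi_n\le\Psi_0\le2m\,e^{\theta^2\sigma^2/2}$.

Let $x^0$ be the analytic center, which maximizes $\ln\det G(x)$ over $\mathcal F$. Replacing $G(x)$ by $TG(x)T^T$, with $T$ nonsingular, replaces $K(x,X)$ by $(T\otimes T)K(x,X)(T\otimes T)^T$ and leaves the relaxation unchanged. We may therefore assume that $G(x^0)=I$. The optimality conditions for $x^0$ then give $\operatorname{tr}G_i=0$ for $i\geq1$, so $\operatorname{tr}G(x)=m$ for all $x$. Write $\mathcal A(u)=\sum_{i=1}^n u_iG_i$.

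**Lemma 1.** *Suppose that $K(x,X)\succeq0$ and $X-xx^T=\sum_k u^k(u^k)^T$. Let $A_k=\mathcal A(u^k)$. Then*

$$G(x)^2+\sum_kA_k^2\preceq m\,G(x).\tag{2}$$

*Proof.* By (1), $K(x,X)=G(x)\otimes G(x)+\sum_kA_k\otimes A_k$. Given $w\in\mathbb R^m$, let $\xi_i=w\otimes e_i-e_i\otimes w$. For any symmetric $M$,

$$\sum_{i=1}^m\xi_i^T(M\otimes M)\xi_i=2\sum_{i=1}^m\big[(w^TMw)M_{ii}-(w^TMe_i)^2\big]=2w^T\big[(\operatorname{tr}M)M-M^2\big]w .$$

Since $\operatorname{tr}G(x)=m$ and $\operatorname{tr}A_k=0$,

$$0\le\sum_{i=1}^m\xi_i^TK(x,X)\xi_i=2w^T\Big[mG(x)-G(x)^2-\sum_kA_k^2\Big]w.\qquad\square$$

The point $x$ may be arbitrarily close to the boundary of $\mathcal F$. We therefore round about the midpoint of $x$ and $x^0$.

*Proof of Theorem 1.* The map $\mathcal A$ is injective because $\mathcal F$ is bounded. By (2) the feasible set of $\mathrm{QP}_{\rm KRON}$ is then compact. Let $(x,X)$ be an optimal solution, with value $v\le f_{\min}$, and put $\widehat X=X-xx^T$.

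Choose an orthogonal matrix $O$ such that $O^T\widehat X^{1/2}Q\widehat X^{1/2}O$ is diagonal, and let $u^1,\dots,u^n$ be the columns of $\widehat X^{1/2}O$. Then $\widehat X=\sum_ku^k(u^k)^T$, and for every choice of signs the vector $u=\sum_k\varepsilon_ku^k$ satisfies

$$u^TQu=Q\bullet\widehat X=v-f(x).\tag{3}$$

Let $y=(x+x^0)/2$ and $D=G(y)=(G(x)+I)/2$. Then $D^{-1}\preceq2I$ and $G(x)\preceq2D$. With $B_k=D^{-1/2}A_kD^{-1/2}$, Lemma 1 gives

$$\sum_kB_k^2=D^{-1/2}\Big(\sum_kA_kD^{-1}A_k\Big)D^{-1/2}\preceq2m\,D^{-1/2}G(x)D^{-1/2}\preceq4mI .$$

Let $\tau^2=8m\ln(2m)$. By Proposition 1 we can choose the signs so that $\|D^{-1/2}\mathcal A(u)D^{-1/2}\|\le\tau$. Both points $y\pm u/\tau$ then belong to $\mathcal F$.

Let $\hat x$ be the best of the three points $x$ and $y\pm u/\tau$. Averaging $f$ over the last two gives

$$f(\hat x)\le f(y)+u^TQu/\tau^2\le f_{\max}+u^TQu/\tau^2 .$$

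Combining this with $f(\hat x)\le f(x)$ and (3), we obtain

$$f_{\max}-v=\big(f_{\max}-f(x)\big)-u^TQu\le(1+\tau^2)\big(f_{\max}-f(\hat x)\big).$$

Both assertions follow, since $v\le f_{\min}\le f(\hat x)$. $\square$

The procedure requires the solution of two convex problems and some eigenvalue computations. For rational data, given a strictly feasible rational point and a bound on the radius of $\mathcal F$, these can be carried out to any prescribed accuracy in polynomial time [10].

A concern in [2] is the large order of $K(x,X)$, which here is $m^2$. The left side of (2) is the linearization of $G(x)^2$, so (2) is a linear matrix inequality in $(x,X)$ of order $m$. It is the only consequence of $K(x,X)\succeq0$ used above. Once the analytic center is known, the guarantee can be obtained from this smaller constraint.

## 3 Comparison with RLT constraints

In [2, Lemma 1] it is shown that the KSOC constraint implies every RLT constraint formed from supporting hyperplanes of the two underlying sets, and computations there show that it can be strictly stronger. The implication holds in general. By semidefinite duality, every affine function that is nonnegative on $\mathcal F$ is a nonnegative constant plus a sum of functions $w^TG(x)w$. Hence $\mathrm{QP}_{\rm RLT}$ is obtained by weakening $K(x,X)\succeq0$ to

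$$(w\otimes\bar w)^TK(x,X)(w\otimes\bar w)\ge0\qquad\text{for all }w,\bar w\in\mathbb R^m.\tag{4}$$

Theorems 1 and 2 together show that this weakening can worsen the ratio by a factor $\Omega(\sqrt m/\ln m)$.

Our instances are almost Euclidean sections of the trace norm, as in [8]. We use the following standard facts; see [8, 19]. Here $c$ and $C$, with or without subscripts, denote positive absolute constants.

**Proposition 2.** *Let $g$ be a standard Gaussian vector in a Euclidean space.*

*(a) For any matrix $M$ and $\lambda>0$,*

$$\Pr\big(|g^TMg-\mathbb E\,g^TMg|>\lambda\big)\le2\exp\big(-c\min\{\lambda^2/\|M\|_F^2,\ \lambda/\|M\|\}\big).$$

*(b) The unit sphere of $\mathbb R^k$ has a subset $\mathcal N$ of at most $9^k$ points such that $\|M\|\le2\max_{w\in\mathcal N}|w^TMw|$ for every symmetric $M$.*

*(c) Let $\nu$ be a norm bounded by $b$ times the Euclidean norm, and let $\kappa=(\mathbb E\,\nu(g)/b)^2$. If $g_1,\dots,g_n$ are independent copies of $g$ and $n\le c\kappa$, then with probability at least $1-2e^{-c\kappa}$ we have $\nu(\sum_ix_ig_i)\ge\frac12\|x\|\,\mathbb E\,\nu(g)$ for all $x$.*

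*Proof of Theorem 2.* Let $G_0=I$, and let $G_1,\dots,G_n$ be independent standard Gaussian elements of the space of symmetric $m\times m$ matrices with trace zero. Take $f(x)=-\|x\|^2$, so that $f_{\max}=0$.

We have $\mathbb E\|G_i\|_F\ge cm$ and $\mathbb E\|G_i\|\le C\sqrt m$. Since $\|G_i\|_F^2\le\|G_i\|\,\|G_i\|_*$, the Cauchy–Schwarz inequality gives $\mathbb E\|G_i\|_*\ge c_1m^{3/2}$. Also $\|\cdot\|_*\le\sqrt m\,\|\cdot\|_F$. Take $n=\lfloor c_0m^2\rfloor$, with $c_0\le1$ small enough for Proposition 2(c). With probability tending to one, every $x\in\mathcal F$ then satisfies

$$\tfrac12c_1m^{3/2}\|x\|\le\|G(x)-I\|_*\le\operatorname{tr}G(x)+m=2m .$$

Thus $\mathcal F$ is bounded and $-f_{\min}\le C_1/m$.

Now let $T=\sum_{i=1}^nG_i\otimes G_i$. A unit vector $\xi\in\mathbb R^{m^2}$ corresponds to a matrix $V$ with $\|V\|_F=1$, and $\xi^T(G_i\otimes G_i)\xi=\operatorname{tr}(G_iVG_iV^T)$. The expectation of this quantity is

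$$\tfrac12(\operatorname{tr}V)^2+\tfrac12\operatorname{tr}(V^2)-\tfrac1m .$$

This is always at least $-1$. If $\xi=w\otimes\bar w$ for unit vectors $w,\bar w$, it equals $(w^T\bar w)^2-1/m\geq-1/m$.

As a quadratic form in $G_i$, $\operatorname{tr}(G_iVG_iV^T)$ has a matrix of Frobenius norm at most $\|V\otimes V\|_F=1$. Proposition 2(a) gives

$$\Pr\big(|\xi^T(T-\mathbb ET)\xi|>\lambda\big)\le2\exp\big(-c\min\{\lambda^2/n,\lambda\}\big).$$

We apply this bound twice, with a sufficiently large constant $C$. First take $\lambda=Cm^2$ and the at most $9^{m^2}$ vectors $\xi$ given by Proposition 2(b). Then take $\lambda=Cm^{3/2}$ and the at most $9^{2m}$ vectors $w\otimes\bar w$ with $w,\bar w\in\mathcal N\subset\mathbb R^m$, using Proposition 2(b) in each factor. With probability tending to one,

$$T\succeq-C_2m^2I,\qquad(w\otimes\bar w)^TT(w\otimes\bar w)\ge-C_2m^{3/2}\quad\text{for all unit }w,\bar w .$$

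The point $(x,X)=(0,\theta I)$ has objective value $-n\theta$ and $K(x,X)=I+\theta T$. It is feasible in $\mathrm{QP}_{\rm KRON}$ for $\theta=1/(C_2m^2)$, and by (4) it is feasible in $\mathrm{QP}_{\rm RLT}$ for $\theta=1/(C_2m^{3/2})$. Dividing $n\theta$ by $C_1/m$ gives the two bounds. $\square$

## 4 Complexity results

For linear constraints, Bellare and Rogaway [3] showed that some constant ratio is NP-hard to achieve. They also excluded a ratio $2^{(\log n)^\delta}$, for some $\delta>0$, unless NP has quasi-polynomial algorithms. Gap reductions based on tensor products, for the related problem of finding sparse vectors, appear in [4].

We prove Theorem 3 by a direct reduction from 3SAT that does not use the PCP theorem. The spectrahedron consists of moment matrices indexed by a sparse set of characters, as in [7]. For a true probability distribution, the objective counts collisions of two independent samples under a family of hash functions. We construct a family for which the rarity of collisions has a short sum-of-squares proof. That proof forces every moment matrix with a large objective value to encode a satisfying assignment.

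Several ingredients have precedents. Hash families with comparable collision bounds are given in [1], and repeated blockwise hashing goes back to [20]. Sum-of-squares certificates for the distance of a code are used for decoding in [11]. Our final step adapts the rounding of almost commuting measurements in [12].

For $a,z\in\mathbb F_2^N$ let $\chi_a(z)=(-1)^{a^Tz}$. Every real function on $\mathbb F_2^N$ is a unique linear combination of the $\chi_a$, and we call the $a$ with nonzero coefficients its *frequencies*. We regard the coordinate $z_k$ as the real function $(1-\chi_{e_k})/2$. The indicator of an affine subspace of codimension $D$ has $2^D$ frequencies. For a linear subspace the coefficients are nonnegative.

Consider a 3SAT formula with $N$ variables and at most $2N^3$ clauses, each on three distinct variables. Fix an integer $s\ge4/\epsilon$. Let $d=12s$, let $q$ be the least power of two with $q\ge d^s$, and set

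$$r=\lceil\log_2N\rceil+1,\qquad\ell=sr,\qquad P=q^\ell,\qquad\Gamma=d^\ell q^r,\qquad t=s(d+2).$$

The numbers $s,d,q,t$ are constants. The number $P$ is polynomial in $N$, and

$$P\ge(2N)^{20},\qquad\Gamma\le P^{2/s}.\tag{5}$$

**The hash functions.** To *fold* a list of elements of $\mathbb F_q$ at $\alpha\in\mathbb F_q$, cut it into consecutive blocks of length $d$, padding the last block with zeros. Then replace each block $(b_0,\dots,b_{d-1})$ by the single element $\sum_ib_i\alpha^i$.

Given $z\in\mathbb F_2^N\subset\mathbb F_q^N$ and $y\in\mathbb F_q^\ell$, start with the list $T_0=z$ and empty lists $T_1,T_2,\dots$. In step $j=1,\dots,\ell$, simultaneously compute the fold at $y_j$ of every nonempty list $T_i$.

- If $T_i$ has more than $d$ entries, append its fold to $T_{i+1}$.
- Otherwise its fold is a single element, which is output.

No entry is ever removed from a list. Let $H_y(z)$ be the sequence of outputs, and let

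$$Z(z)=\big|\{y\in\mathbb F_q^\ell:H_y(z)=0\}\big| .$$

The lengths of the lists do not depend on $z$ or $y$. For fixed $y$, all entries and outputs are $\mathbb F_2$-linear functions of $z$. In particular $Z(0)=P$.

**Lemma 2.** *Each step produces at most one output, and the list $T_r$ remains empty.*

*Proof.* If $T_{i+1}$ is nonempty, then $T_i$ has more than $d$ entries. Hence only the last nonempty list can produce an output.

A list of length $L>d$ has a fold of length $\lceil L/d\rceil\le2L/d$. By induction and Pascal's rule, after $j$ steps $T_i$ has at most $N\binom ji(2/d)^i$ entries. For $i=r$ this is at most $N(2e\ell/(rd))^r\le N2^{-r}<1$. $\square$

By Lemma 2 the kernel of $H_y$ has codimension at most $\log_2P$. Let $\Phi$ be the union of the frequencies of the indicators of these $P$ kernels. Then $0\in\Phi$ and $|\Phi|\le P^2$. Writing $t\Phi$ for the sumset of $t$ copies of $\Phi$, we have

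$$Z^t=\sum_{a\in t\Phi}\zeta_a\chi_a,\qquad\zeta_a\ge0,\qquad\sum_a\zeta_a=P^t.\tag{6}$$

The next lemma shows that $Z(z)\le\Gamma$ for $z\ne0$, and that this inequality has a short certificate.

**Lemma 3.** *One can compute in polynomial time a set $W\subset\mathbb F_2^N$ with $|W|\le P^{2d+4}/2$ that contains all vectors of weight at most three and has the following property. For each $k$, the function $z_k(\Gamma-Z)$ is a nonnegative combination of indicators of affine subspaces, each indicator having all its frequencies in $W$.*

*Proof.* Fix $k$. If $z_k=1$, place a marker on entry $k$ of $T_0$. The marker will always occupy a nonzero entry. Suppose that it lies in $T_i$ before step $j$. The block containing it defines a nonzero polynomial of degree less than $d$.

- If $y_j$ is a root of this polynomial, the marker stays where it is.
- If $y_j$ is not a root and $T_i$ has more than $d$ entries, the marker moves to the value of the polynomial, which has just been appended to $T_{i+1}$.
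- In the remaining case a nonzero element is output, and the marker is removed.

For a prefix $y\in\mathbb F_q^j$, $0\le j\le\ell$, define $\omega_y(z)=d^{\ell-j}q^{r-i}$ if the marker lies in $T_i$ after these $j$ steps. Let $\omega_y(z)=0$ if there is no marker. For the empty prefix we have $\omega_\emptyset=\Gamma z_k$.

At most $d-1$ values of the next symbol are roots, and every other value advances or removes the marker. Thus if $j<\ell$ and the marker lies in $T_i$,

$$\sum_{\alpha\in\mathbb F_q}\omega_{y\alpha}\le d^{\ell-j-1}\big[(d-1)q^{r-i}+q\cdot q^{r-i-1}\big]=\omega_y .$$

If there is no marker, both sides are zero. Suppose next that $y$ has length $\ell$, $z_k=1$ and $H_y(z)=0$. Then the marker has not been removed, and $\omega_y(z)\ge1$ because $i<r$ by Lemma 2. It follows that every term in parentheses is nonnegative in the telescoping identity

$$z_k(\Gamma-Z)=\sum_{|y|<\ell}\Big(\omega_y-\sum_\alpha\omega_{y\alpha}\Big)+\sum_{|y|=\ell}\Big(\omega_y-z_k\mathbf 1[H_y(z)=0]\Big).\tag{7}$$

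Each term is determined by $z_k$, by the at most $\ell$ blocks that the marker visits, and, in the second sum, by $H_y(z)$. It can therefore be evaluated by a decision tree that asks for at most $D=1+(d+1)\log_2P$ parities of $z$. The inputs that reach a given leaf form an affine subspace of codimension at most $D$, and the term is a nonnegative constant there.

Let $W$ consist of the frequencies of all the leaf indicators, for all terms and all $k$, together with the vectors of weight at most three. There are fewer than $2P$ terms in (7), so by (5)

$$|W|\le2NP\cdot4^D+(N+1)^3=8NP^{2d+3}+(N+1)^3\le P^{2d+4}/2 .$$

The trees have polynomial size. The frequencies at a leaf are the $\mathbb F_2$-span of the parities asked on the way to it, so $W$ can be listed in polynomial time. $\square$

The set $W$ is much larger than $\Phi$. However, the same $W$ will serve for the power $Z^{2t}$, and $t$ was chosen to make its contribution to the order of the matrix inequality small.

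**The instance.** Let $\mathcal I=W+t\Phi$. The variables are $\mu_a$, $a\in\mathcal I+\mathcal I$. Define the matrix $M(\mu)=(\mu_{a+b})_{a,b\in\mathcal I}$. On functions with frequencies in $\mathcal I+\mathcal I$, define linear functionals $L$ and $L'$ by

$$L(\chi_a)=\mu_a,\qquad L'(\chi_a)=\mu_a^2 .$$

If $M(\mu)\succeq0$, then its entrywise square is also positive semidefinite. In that case

$$L(h^2)\ge0\quad\text{and}\quad L'(h^2)\ge0\qquad\text{for all $h$ with frequencies in }\mathcal I.\tag{8}$$

For a clause $C$, let $p_C$ be the indicator of the assignments that violate $C$. Its frequencies have weight at most three, and the absolute values of its coefficients sum to one. The constraints of our instance are

$$M(\mu)\succeq0,\qquad\mu_0\le1,\qquad\sum_CL(p_C)\le P^{-2t},\tag{9}$$

and the objective is $f=-g$, where

$$g(\mu)=L'(Z^{2t})=\sum_{a,b\in t\Phi}\zeta_a\zeta_b\,\mu_{a+b}^2 .$$

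The constraints (9) form a block-diagonal matrix inequality of order

$$m=|\mathcal I|+2\le P^{2t+2d+4}=P^{2t(1+1/s)},\tag{10}$$

and all data are rational and computable in polynomial time. Feasible points satisfy $|\mu_a|\le\mu_0\le1$. The point with $\mu_0=P^{-2t-1}$ and all other coordinates zero is strictly feasible. By (6), $f$ is a separable concave form, and $f_{\max}=f(0)=0$.

If $z$ is a satisfying assignment, then $\mu_a=\chi_a(z)$ is feasible, $M(\mu)$ has rank one, and $g(\mu)=P^{2t}$. It remains to bound $g$ for unsatisfiable formulas.

**Lemma 4.** *If $\mu$ satisfies* (9), *then $L'(z_kZ^{2t})\le\Gamma^{2t}$ for every $k$.*

*Proof.* We have

$$z_k(\Gamma^{2t}-Z^{2t})=z_k(\Gamma-Z)\cdot(\Gamma+Z)\cdot\sum_{j=0}^{t-1}\Gamma^{2(t-1-j)}(Z^j)^2 .$$

An indicator is its own square. By Lemma 3 and the definition of $Z$, the three factors are therefore sums of squares of functions with frequencies in $W$, $\Phi$ and $(t-1)\Phi$, respectively. Their product is a sum of squares of functions with frequencies in $\mathcal I$. By (8),

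$$L'(z_kZ^{2t})\le\Gamma^{2t}L'(z_k)=\Gamma^{2t}(\mu_0^2-\mu_{e_k}^2)/2\le\Gamma^{2t}.\qquad\square$$

**Lemma 5.** *If the formula is unsatisfiable and $\mu$ satisfies* (9), *then $g(\mu)\le1250N^7\Gamma^{2t}$.*

*Proof.* Choose vectors $v_a$, $a\in\mathcal I$, with $v_a^Tv_b=\mu_{a+b}$, and let

$$R=\sum_{a\in t\Phi}\zeta_av_av_a^T,\qquad\text{so that}\qquad\|R\|_F^2=g(\mu).$$

We first associate a reflection with each variable. Let $\mathcal I_k\subset\mathcal I$ consist of the vectors $a+b$ and $a+b+e_k$, where $a\in t\Phi$ and $b$ has weight at most two. This set is invariant under addition of $e_k$. The map $v_a\mapsto v_{a+e_k}$, $a\in\mathcal I_k$, preserves inner products, so it defines an orthogonal involution on the span of these vectors. Extend it by the identity on the orthogonal complement to obtain a symmetric orthogonal matrix $S_k$.

For $b\in\mathbb F_2^N$ write $S^b=S_1^{b_1}\cdots S_N^{b_N}$. By construction,

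$$S_jS_kR=S_kS_jR,\qquad S^bv_a=v_{a+b}\quad\text{if $a\in t\Phi$ and $b$ has weight at most three.}\tag{11}$$

Each $S_k$ almost commutes with $R$. Indeed, by Lemma 4,

$$\|S_kR-RS_k\|_F^2=2\sum_{a,b\in t\Phi}\zeta_a\zeta_b\big(\mu_{a+b}^2-\mu_{a+b+e_k}^2\big)=4L'(z_kZ^{2t})\le4\Gamma^{2t}.$$

If $U$ is a product of at most $2N$ of the reflections, it follows that $\|UR-RU\|_F\le4N\Gamma^t$. By (11),

$$\|(S_jS_k-S_kS_j)UR\|_F=\|(S_jS_k-S_kS_j)(UR-RU)\|_F\le8N\Gamma^t .$$

Let $a\in\mathbb F_2^N$ be arbitrary and let $b$ have weight at most three. The product $S^aS^b$ has at most $N+3\le 2N$ factors. It can be transformed into $S^{a+b}$ by at most $3N$ exchanges of adjacent factors, together with cancellations $S_k^2=I$. Therefore

$$\|S^{a+b}R-S^aS^bR\|_F\le24N^2\Gamma^t.\tag{12}$$

Now fix a clause $C$ and write $p_C=\sum_b\hat p_b\chi_b$. Every term of the sum in (9) is nonnegative by (8), because $p_C=p_C^2$. Hence for $a\in t\Phi$,

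$$\Big\|\sum_b\hat p_bv_{a+b}\Big\|^2=L(p_C^2)=L(p_C)\le P^{-2t}.$$

Using (11), (6) and $\|v_a\|\le1$, we obtain $\|\sum_b\hat p_bS^bR\|_F\le1$. Since $\sum_b|\hat p_b|=1$, (12) then gives

$$\Big\|\sum_b\hat p_bS^{a+b}R\Big\|_F\le1+24N^2\Gamma^t\le25N^2\Gamma^t\qquad\text{for all }a\in\mathbb F_2^N.\tag{13}$$

Finally, for an assignment $z$ define the matrix $Y(z)=2^{-N}\sum_{a\in\mathbb F_2^N}\chi_a(z)S^aR$. Parseval's identity, applied to $Y$ and to $p_CY$, gives

$$\sum_z\|Y(z)\|_F^2=2^{-N}\sum_a\|S^aR\|_F^2=g(\mu),$$

$$\sum_zp_C(z)\|Y(z)\|_F^2=2^{-N}\sum_a\Big\|\sum_b\hat p_bS^{a+b}R\Big\|_F^2\le625N^4\Gamma^{2t},$$

where the last step uses (13). The formula is unsatisfiable, so $\sum_Cp_C(z)\ge1$ for every $z$. Summing over the at most $2N^3$ clauses completes the proof. $\square$

*Proof of Theorem 3.* Let $\beta=P^{2t}$. If the formula is satisfiable, then $f_{\min}\le-\beta$. Otherwise Lemma 5 and (5) give

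$$-f_{\min}\le P\cdot P^{4t/s}\le P^{5t/s}.$$

On the other hand, (10) and $\epsilon\ge4/s$ give $m^{1-\epsilon}\le P^{2t(1+1/s)(1-4/s)}\le P^{2t-6t/s}$. Hence $\beta/m^{1-\epsilon}\ge P^{6t/s}>-f_{\min}$. $\square$

In [2], the success of a relaxation is judged partly by how close its solution is to rank one. The reduction also shows that finding a solution of even moderately low rank is intractable in general.

**Corollary 1.** *Fix $0<\epsilon<1$. Given a rational affine space of symmetric $m\times m$ matrices, it is NP-hard to distinguish the case where it contains a positive semidefinite matrix of rank one from the case where it contains no positive semidefinite matrix of rank at most $m^{1-\epsilon}$.*

*Proof.* Use the matrices $M(\mu)$ with $\mu_0=1$ and $\sum_CL(p_C)=0$. A satisfying assignment gives a positive semidefinite member of rank one. If the formula is unsatisfiable, then every positive semidefinite member satisfies (9) and has $\operatorname{tr}R=P^t$. By the preceding proof,

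$$\operatorname{rank}M(\mu)\ge\operatorname{rank}R\ge\frac{(\operatorname{tr}R)^2}{\|R\|_F^2}=\frac{P^{2t}}{g(\mu)}>|\mathcal I|^{1-\epsilon}.\qquad\square$$
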